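\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tol}{\mathtt{tol}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Optimal matrix vector cost and Krylov subspace restarting\\
for symmetric linear second order differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix vector products are needed to integrate $\bm y''=-A\bm y+\bm g$ over a long time $T$. Here $A$ is symmetric positive semidefinite, $\bm g$ is constant, and the frequencies of $A$ lie in an arbitrary compact set $K$. In exact arithmetic, at fixed accuracy and in the worst case over matrices of all sizes, the answer is $(c(K)+o(1))T$, where $c(K)$ is an explicit functional of the Green function of $K$. The lower bound holds for all adaptive randomized algorithms. It is attained by a variant of the Gautschi cosine scheme with residual-controlled Lanczos approximations. This scheme is not told $K$, and its restart length need only grow faster than $\log T$ and more slowly than $T$. We also bound its cost on a given matrix in terms of the restart length, and show how its Krylov subspace errors accumulate.
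\end{abstract}

\section{Introduction}
Space discretizations of wave equations lead to large systems
\begin{equation}\label{ivp}
\bm y''(t)=-A\bm y(t)+\bm g,\qquad \bm y(0)=\bm u,\quad \bm y'(0)=\bm v,
\end{equation}
with a symmetric positive semidefinite $A\in\R^{n\times n}$. We take $\bm g$ to be constant. Explicit integrators access $A$ through matrix vector products (matvecs), and the number of these is the usual measure of cost. For stability, the leapfrog scheme needs $T\sqrt{\|A\|}/2$ matvecs to reach time $T$. Chebyshev and Lanczos approximations of $\cos(T\sqrt A)\bm u$ become highly accurate after about the same number \cite{DK89}; see also \cite{HL97} and the survey \cite{survey}. These estimates use only the interval $[0,\|A\|]$. A main reason for choosing the Lanczos process, however, is that it adapts to the spectrum.

Over long times the Lanczos basis cannot be stored, and the process is restarted. Botchev, Knizhnerman and Schweitzer \cite{BKS} carried residual-time (RT) restarting \cite{BK20} over to \eqref{ivp}. This takes two Krylov subspaces per time step. They also used the residual to select the step in the Gautschi cosine scheme \cite{Gautschi,HL99}, which takes one subspace per step, and observed savings of up to a factor of two. They left open how to choose the restart length, and how the Krylov subspace errors accumulate in the cosine scheme. Behind these questions is a more basic one. What is the least possible cost of solving \eqref{ivp} for a given spectrum, and can a restarted method achieve it?

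We answer this for long times and every compact spectral set. Call the numbers $\pm\sqrt\lambda$, with $\lambda$ an eigenvalue of $A$, the \emph{frequencies} of $A$. For a compact set $K=-K\subset\R$ with Green function $G_K$, put
\begin{equation}\label{cK}
c(K)=\frac{\pi}{2}\left(\min_{x\in K}\int_\R\frac{G_K(u)}{(u-x)^2}\,du\right)^{-1},
\end{equation}
and put $c(K)=0$ if $K$ has capacity zero. Our results, all in exact arithmetic, are as follows.
\begin{enumerate}
\item At any fixed accuracy $\varepsilon\in(0,1)$, the worst case cost over matrices of all sizes with frequencies in $K$ is $(c(K)+o(1))T$ matvecs. Adaptivity, randomization, unlimited memory and knowledge of $K$ cannot lower it (Theorem~\ref{thm:main}).
\item One restarted Gautschi--Lanczos scheme, with parameters independent of $K$, attains this cost for every $K$. Its restart length $m$ need only satisfy $m/\log T\to\infty$ and $m/T\to0$. Theorem~\ref{thm:cost} is a nonasymptotic version for a given matrix.
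\item If the two-step recurrence is started afresh every $q$ steps, the usual residual error bound is multiplied by $O(q)$ and the leading term of the cost bound by $1+1/q$. In the energy norm, the order $O(q)$ cannot be improved in general (Propositions~\ref{pro:err} and~\ref{pro:sharp}).
\end{enumerate}
For $K=[-\Omega,\Omega]$, formula \eqref{cK} gives the leapfrog value $\Omega/2$. A single gap in the spectrum can reduce the cost by an arbitrarily large factor. On the other hand, some sets of Lebesgue measure zero are almost as expensive as the whole interval.

Several ingredients have predecessors. Potential theory is a standard tool for Krylov subspace methods \cite{DTT}, also for matrix functions \cite{BG}. For a finite union of intervals, the integral in \eqref{cK} is $\pi^2$ times the equilibrium density. This density governs the Bernstein inequality on such sets \cite{Baran,Totik}. For a periodic Jacobi matrix its reciprocal is proportional to the group velocity, whose maximum is the propagation speed studied in \cite{DLY}. These facts suggest \eqref{cK} for band spectra. Lower bounds for randomized matvec algorithms are reduced to polynomial approximation in \cite{Chewi,DEM,CEMMU}. The bound for general functions in \cite[Theorem~2.4]{DEM} concerns spectral sums and gives half the degree, so we prove a version for vectors which gives the full degree. Krylov subspace errors in the Gautschi scheme were studied for the Maxwell equations in \cite{BHV}. We know of no earlier determination of the cost for general spectra, and of no proof that a restarted method attains it.

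Section~\ref{sec:scheme} describes the scheme and bounds its error. Section~\ref{sec:analysis} estimates the residuals and the cost, and Section~\ref{sec:opt} proves optimality. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. Three proofs are deferred to the appendix. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm that it induces.

\section{Residual control and restarting in the cosine scheme}\label{sec:scheme}
\subsection{Problem setting}
As in \cite{BKS}, let $\psi(x^2)=2(1-\cos x)/x^2$ and $\sigma(x^2)=\sin x/x$. For a vector $\bm w$, the functions
\[
\bm z(t;\bm w)=\tfrac12t^2\psi(t^2A)\bm w,\qquad \bm x(t;\bm w)=\bm z'(t;\bm w)=t\sigma(t^2A)\bm w
\]
solve the problems
\begin{equation}\label{two}
\bm z''=-A\bm z+\bm w,\quad \bm z(0)=\bm z'(0)=0;\qquad
\bm x''=-A\bm x,\quad \bm x(0)=0,\ \bm x'(0)=\bm w.
\end{equation}
With $\bm w=\bm g-A\bm y(t)$, the solution of \eqref{ivp} satisfies
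$\bm y(t+\delta)=\bm y(t)+\bm z(\delta;\bm w)+\bm x(\delta;\bm y'(t))$.
Since $\bm z$ is even and $\bm x$ is odd in time,
\begin{equation}\label{reflect}
\bm y(t+\delta)-2\bm y(t)+\bm y(t-\delta)=2\bm z(\delta;\bm w),\qquad
\bm y'(t+\delta)-\bm y'(t-\delta)=2\bm z'(\delta;\bm w).
\end{equation}
These identities underlie the Gautschi scheme \cite{Gautschi,HL99}. Both involve matrix functions acting on the single vector $\bm w$.

\subsection{Lanczos approximations and their residuals}
A \emph{run} consists of $m$ Lanczos steps started from $\bm w$. It produces an orthonormal basis $V_m$ of $\mathcal K_m=\operatorname{span}\{\bm w,\dots,A^{m-1}\bm w\}$, the matrix $H_m=V_m^TAV_m$, and the approximations
\[
\bm z_m(t;\bm w)=\tfrac12t^2V_m\psi(t^2H_m)V_m^T\bm w,\qquad \bm x_m(t;\bm w)=\bm z_m'(t;\bm w).
\]
They satisfy the initial conditions in \eqref{two}. With $\Pi=V_mV_m^T$, their residuals are
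\[
\bm r^{(\psi)}=\bm w-A\bm z_m-\bm z_m''=-(I-\Pi)A\bm z_m,\qquad
\bm r^{(\sigma)}=-A\bm x_m-\bm x_m''=-(I-\Pi)A\bm x_m.
\]
Each is a scalar function of time multiplied by the next Lanczos vector, so it can be monitored without further matvecs \cite{BKS}. If $\bm w=0$ or the process breaks down, the approximations are exact and the residuals vanish.

The homogeneous equation conserves the energy seminorm $\|(\bm e,\bm e')\|_E=(\|A^{1/2}\bm e\|^2+\|\bm e'\|^2)^{1/2}$. Suppose that a residual is at most $\tol$ in norm on $[0,\delta]$. By variation of constants, the error $\bm e$ of the corresponding approximation then satisfies
\begin{equation}\label{local}
\|(\bm e(\delta),\bm e'(\delta))\|_E\le\delta\,\tol,\qquad \|\bm e(\delta)\|\le\tfrac12\delta^2\,\tol .
\end{equation}

Ritz values can fall into spectral gaps, so the usual estimate by approximation on the spectral interval is too crude for us. We use a Galerkin comparison instead, in the spirit of the argument for the exponential in \cite{DGK}.

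\begin{lemma}\label{lem:gal}
Consider either problem in \eqref{two}, and let $\bm r$ be its Lanczos residual. Let $\tilde{\bm r}$ be the residual of any smooth function with values in $\mathcal K_m$ which satisfies the initial conditions. If $\|A\|\le\Omega^2$, then
\[
\max_{[0,\delta]}\|\bm r\|\le(1+\delta\Omega)\max_{[0,\delta]}\|\tilde{\bm r}\|.
\]
\end{lemma}
\begin{proof}
Let $\bm d$ be the Lanczos approximation minus the other function. It lies in $\mathcal K_m$, has zero initial data, and satisfies $\bm d''+A\bm d=\tilde{\bm r}-\bm r$. Take the inner product with $\bm d'$, which is orthogonal to $\bm r$. This gives $\|A^{1/2}\bm d\|\le\delta\max\|\tilde{\bm r}\|$ on $[0,\delta]$. The claim follows from $\bm r=(I-\Pi)(\tilde{\bm r}-A\bm d)$.
\end{proof}

\subsection{The restarted cosine scheme}
A \emph{cycle} starts from approximations $\bm y_0,\bm v_0$ to the solution and its derivative, and takes steps of one size $\delta$. Put $\bm w_k=\bm g-A\bm y_k$. The first step is an RT step and uses two runs:
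\begin{equation}\label{first}
\bm y_1=\bm y_0+\bm z_m(\delta;\bm w_0)+\bm x_m(\delta;\bm v_0),\qquad
\bm v_1=\bm z_m'(\delta;\bm w_0)+\bm x_m'(\delta;\bm v_0).
\end{equation}
Every later step follows \eqref{reflect} and uses one run:
\begin{equation}\label{later}
\bm y_{k+1}=2\bm y_k-\bm y_{k-1}+2\bm z_m(\delta;\bm w_k),\qquad
\bm v_{k+1}=\bm v_{k-1}+2\bm z_m'(\delta;\bm w_k).
\end{equation}
A cycle ends after $q$ steps, or earlier if the step size has to change.

\medskip
\noindent\textbf{Algorithm 1} (restarted Gautschi--Lanczos scheme).
The parameters are integers $m,q\ge1$, a number $\theta\in(0,1]$ and an absolute tolerance $\tol>0$. Start from $(\bm u,\bm v)$ with $t=0$, $\delta=T$ and $k=0$. While $t<T$, do the following.
\begin{enumerate}
\item Perform a run from $\bm g-A\bm y$, where $\bm y$ is the current position.
\item If $\delta>T-t$, set $\delta\leftarrow T-t$ and $k\leftarrow0$.
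\item While $\max_{[0,\delta]}\|\bm r^{(\psi)}\|>\tol$, set $\delta\leftarrow\delta/(1+\theta)$ and $k\leftarrow0$.
\item If $k>0$, advance by \eqref{later}. If $k=0$, begin a new cycle: perform a run from the current velocity, divide $\delta$ by $1+\theta$ as long as this run has $\max_{[0,\delta]}\|\bm r^{(\sigma)}\|>\tol$, and advance by \eqref{first}.
\item Set $t\leftarrow t+\delta$ and $k\leftarrow(k+1)\bmod q$.
\end{enumerate}

The algorithm stores $2m+O(1)$ vectors and uses no information about the spectrum. For $q=1$ it is RT restarting with nonincreasing steps. It differs from the Gautschi algorithm of \cite{BKS} in that it carries the actual velocity, limits the cycle length, and replaces the repair of a failed step by a new cycle with a smaller step. Our cost bounds concern this variant.

\subsection{Error accumulation}
\begin{proposition}\label{pro:err}
Let $\tilde{\bm y},\tilde{\bm v}$ be obtained at time $t$ by any sequence of cycles of at most $q$ steps. Suppose that every residual used in a step of size $\delta$ is at most $\tol$ in norm on $[0,\delta]$. Then
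\begin{equation}\label{global}
\|(\tilde{\bm y}-\bm y(t),\tilde{\bm v}-\bm y'(t))\|_E\le\sqrt2\,(q+1)\,t\,\tol,\qquad
\|\tilde{\bm y}-\bm y(t)\|\le\tfrac12(q+1)\,t^2\,\tol .
\end{equation}
\end{proposition}
\begin{proof}
Within one cycle, let $\bm e_k,\bm f_k$ be the errors of $\bm y_k,\bm v_k$ relative to the exact solution which starts from $\bm y_0,\bm v_0$. Write $B=\cos(\delta\sqrt A)$ and $S=\sin(\delta\sqrt A)$. Then $\bm e_0=\bm f_0=0$, $\bm e_1=2\bm a_0$, $\bm f_1=2\bm b_0$, and
\[
\bm e_{k+1}=2B\bm e_k-\bm e_{k-1}+2\bm a_k,\qquad
\bm f_{k+1}=\bm f_{k-1}-2SA^{1/2}\bm e_k+2\bm b_k ,
\]
where every pair $(\bm a_j,\bm b_j)$ obeys the bounds \eqref{local}. Hence $\bm e_k=2\sum_{j<k}U_{k-1-j}(B)\bm a_j$, with $U_j$ the Chebyshev polynomials of the second kind. From $\|U_j(B)\|\le j+1$ and $\|SU_j(B)\|\le1$ we get
\[
\|\bm e_k\|\le\tfrac12k(k+1)\delta^2\tol,\quad
\|A^{1/2}\bm e_k\|\le k(k+1)\delta\,\tol,\quad
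\|SA^{1/2}\bm e_k\|\le2k\delta\,\tol .
\]
Thus $\|\bm f_{k+1}\|\le\|\bm f_{k-1}\|+(4k+2)\delta\,\tol$, and induction gives $\|\bm f_k\|\le k(k+1)\delta\,\tol$.

The total error is the sum of the errors of the cycles, each propagated by the homogeneous equation. A cycle of duration $\Delta$ which ends at time $s$ contributes at most $\sqrt2(q+1)\Delta\,\tol$ to the energy error. It contributes at most $(q+1)(\Delta^2/2+(t-s)\Delta)\tol$ to the position error. Summing over the cycles gives \eqref{global}.
\end{proof}

In particular, the starting vectors in Algorithm~1 stay bounded. The residuals therefore tend to zero uniformly as $\delta\to0$, and the algorithm terminates.

The growth with $q$ comes from resonance, and actual Lanczos errors can excite it.

\begin{proposition}\label{pro:sharp}
For every $M>0$ there are $\tau,C>0$ with the following property. For all small $\alpha>0$ there is a problem \eqref{ivp} with $A=\operatorname{diag}(1+\alpha,1-\alpha)$, $\bm g=\bm v=0$ and $\|\bm u\|\le2$ for which one cycle with $m=1$, $\delta=\pi$ and $q=\lfloor\tau/\sqrt\alpha\rfloor$ steps has all residuals at most $C\alpha$, and yet $\|\bm y_q\|\ge M$.
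\end{proposition}

See the appendix for the proof. The exact solution in this example has norm at most $2$. With $\tol=C\alpha$ and $t=q\pi$, we have $t\,\tol\to0$ and $q\,t\,\tol=O(1)$. So the factor $q+1$ in the energy estimate cannot be replaced by $o(q)$.

\section{Residual convergence and cost}\label{sec:analysis}
\subsection{The Green function and the cost constant}
Let $K\subset\R$ be compact with positive logarithmic capacity and equilibrium measure $\mu_K$. Its Green function is
\begin{equation}\label{green}
G_K(z)=\int\log|z-u|\,d\mu_K(u)-\log\capa K,\qquad z\in\C.
\end{equation}
We set $G_K=\infty$ if $\capa K=0$. We use these standard facts \cite[Chapters~3--5]{Ransford}.
\begin{itemize}
\item If $\capa K>0$, then $G_K\ge0$. It is positive and harmonic off $K$, and vanishes almost everywhere on $K$. If $K$ is a finite union of nondegenerate intervals, $G_K$ is continuous and vanishes on all of $K$.
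\item If $K\subset K'$, then $G_K\ge G_{K'}$. If compact sets $K_j$ decrease to $K$, then $G_{K_j}$ increases to $G_K$ on $\C\setminus\R$.
\item If $\capa K>0$, a polynomial $p$ of degree at most $d$ satisfies the Bernstein--Walsh inequality $|p(z)|\le e^{dG_K(z)}\max_K|p|$.
\end{itemize}
By \eqref{green}, $G_K(x+i\rho)$ is even in $\rho$ and strictly increasing for $\rho\ge0$. In the upper half-plane, $\log|z-u|$ is the Poisson integral of its boundary values. Therefore
\begin{equation}\label{poisson}
\frac{G_K(x+i\rho)}{\rho}=\frac1\pi\int_\R\frac{G_K(u)\,du}{(u-x)^2+\rho^2}
\ \nearrow\ \gamma_K(x):=\frac1\pi\int_\R\frac{G_K(u)\,du}{(u-x)^2}\qquad(\rho\searrow0).
\end{equation}
The function $\gamma_K$ is positive, lower semicontinuous, and infinite off $K$. It attains its minimum, and \eqref{cK} reads $c(K)=1/(2\min\gamma_K)$.

We call $K$ \emph{$\eta$-thick} if it is a finite union of closed intervals of length at least $\eta$. For such a set and $0<h\le1$, define
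\begin{equation}\label{cKh}
\rho_K(h)=\max\{\Imag z:G_K(z)\le h\},\qquad c(K,h)=\frac{\rho_K(h)}{2h}.
\end{equation}
The number $c(K,h)$ will bound the cost per unit time at a finite restart length. If $K\subset[-\Omega,\Omega]$, comparison with the Green functions of intervals gives
\begin{equation}\label{crude}
c(K)\ge\eta/4,\qquad \eta h/2\le\rho_K(h)\le\Omega\sinh h\le2\Omega .
\end{equation}

\begin{lemma}\label{lem:c}
{\rm(a)} If compact sets $K_j$ decrease to $K$, then $c(K_j)$ decreases to $c(K)$.

{\rm(b)} If $K$ is $\eta$-thick, $0<\theta\le1$ and $0<h\le\theta\eta/(192\,c(K))$, then $c(K,h)\le(1+\theta)c(K)$.
\end{lemma}
\begin{proof}
(a) Since $\gamma_K(x)=\sup_{\rho>0}G_K(x+i\rho)/\rho$, the functions $\gamma_{K_j}$ increase pointwise to $\gamma_K$. Let $M$ be a finite number larger than $\lim_j\min\gamma_{K_j}$. The sets $\{\gamma_{K_j}\le M\}$ are nonempty, compact and nested. At a common point we have $\gamma_K\le M$. Thus $\min\gamma_{K_j}\to\min\gamma_K$.

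(b) Put $\rho=2(1+\theta)c(K)h\le\theta\eta/48$. It suffices to show that $G_K(x+i\rho)\ge h$ for all real $x$. By \eqref{green}, this function of $x$ is concave wherever $\dist(x,K)>\rho$. It also increases as $x$ moves away from the convex hull of $K$. So we may assume that $x$ is within $\rho$ of a component $[a,b]$ of $K$. We treat $x\le(a+b)/2$; the other case is the mirror image.

Let $x'=x+3\rho$. For $u<a$ we have $|u-x|+\rho\le|u-x'|$. For $u>b$ we have $u-x'\ge\eta/4$, and so
\[
|u-x|+\rho=u-x'+4\rho\le(1+\theta/3)|u-x'|.
\]
Since $G_K$ vanishes on $[a,b]$, \eqref{poisson} gives
$G_K(x+i\rho)\ge\rho\,\gamma_K(x')/(1+\theta/3)^2\ge h$.
\end{proof}

\subsection{Residual estimates in terms of the Green function}
For the rest of this section we make the following assumption.
\begin{quote}
(H) The set $K=-K\subset[-\Omega,\Omega]$ is $\eta$-thick, $\|A\|\le\Omega^2$, and exactly $\ell\ge0$ distinct eigenvalues of $A$ have their frequencies outside $K$.
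\end{quote}
Every symmetric positive semidefinite matrix satisfies (H) for many choices of $K$. The choice affects only the analysis.

\begin{proposition}\label{pro:res}
Assume {\rm(H)}, and let $m>\ell$ and $0<h\le1$. For a run from any $\bm w$ and for $0\le t\le\delta$,
\[
\|\bm r^{(\psi)}(t)\|\le\delta^2\Omega^2R\,\|\bm w\|,\qquad \|\bm r^{(\sigma)}(t)\|\le\delta\Omega^2R\,\|\bm w\|,
\]
where, with an absolute constant $C_0$,
\[
R=C_0(1+\delta\Omega)\,m^2\Bigl(\frac{8\Omega}{\eta h}\Bigr)^{2\ell+2}
\exp\bigl(-2h\,[\,m-\ell-\delta\,c(K,h)\,]\bigr).
\]
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:gal} to an interpolant whose nodes follow the equilibrium measure. Below, $C$ denotes absolute constants.

\emph{The nodes.} Let $k=m-\ell$, and let $F$ be the distribution function of $\mu_K$. This measure is symmetric and has no atoms. Choose $\omega_j\in K$ with $F(\omega_j)=\frac12+(j-\frac12)/(2k)$ for $j=1,\dots,k$. Put
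\[
W_0(z)=\prod_{j=1}^k(z^2-\omega_j^2),\qquad \kappa=(\capa K)^{2k}.
\]
The counting function of the zeros of $W_0$ differs from $2kF$ by at most $1/2$. For nonreal $z$, the variation of $u\mapsto\log|z-u|$ on $[-\Omega,\Omega]$ is at most $2\log(1+2\Omega/|\Imag z|)$. Integration by parts gives
\begin{equation}\label{disc}
\bigl|\log(|W_0(z)|/\kappa)-2kG_K(z)\bigr|\le\log(1+2\Omega/|\Imag z|).
\end{equation}
Let $\lambda_1,\dots,\lambda_m$ be the numbers $\omega_j^2$ together with the $\ell$ exceptional eigenvalues. They are distinct. Put $W(\lambda)=\prod_j(\lambda-\lambda_j)$.

\emph{The trial functions.} Let $P_t$ be the polynomial of degree less than $m$ which interpolates $\frac12t^2\psi(t^2\lambda)$ at these nodes, and let $d(t)$ be its coefficient of $\lambda^{m-1}$. The polynomial $\partial_t^2P_t+\lambda P_t-1$ vanishes at all nodes, so it equals $d(t)W(\lambda)$. The function $P_t(A)\bm w$ and its time derivative satisfy the respective initial conditions in \eqref{two}. Their residuals are $-d(t)W(A)\bm w$ and $-d'(t)W(A)\bm w$. Moreover, $d(0)=d'(0)=0$, and
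\begin{equation}\label{contour}
d''(t)=\sum_{j=1}^m\frac{\cos(t\sqrt{\lambda_j})}{W'(\lambda_j)}
=\frac1{2\pi i}\oint_\Gamma\frac{z\cos(tz)}{W(z^2)}\,dz .
\end{equation}
Here $\Gamma$ is the boundary of the rectangle $|\Real z|\le3\Omega$, $|\Imag z|\le\rho$, with $\rho=\rho_K(h)$.

\emph{The size of $W(A)$.} Each $x\in K$ lies in an interval of length $\eta$ contained in $K$. Comparison with this interval gives $\cosh G_K(x+is)\le1+2s/\eta$, and hence $G_K(x+is)\le2\sqrt{s/\eta}$, for $s>0$. Take $s=\eta/(16m^2)$. Since $W_0$ has real zeros, \eqref{disc} yields
$|W_0(x)|\le|W_0(x+is)|\le e(1+32m^2\Omega/\eta)\kappa$.
The polynomial $W$ vanishes at the exceptional eigenvalues, so
\begin{equation}\label{WA}
\|W(A)\|\le Cm^2(\Omega/\eta)\,\Omega^{2\ell}\kappa .
\end{equation}

\emph{The size of $d''$.} On the horizontal sides of $\Gamma$ we have $G_K\ge h$. By \eqref{disc} and $\rho\le2\Omega$, it follows that $|W_0|\ge\kappa e^{2kh}\rho/(4\Omega)$ there. This bound also holds on the vertical sides. Indeed, a point on the right side is at least as far from each zero of $W_0$ as $\Omega+i\rho$ is, and the left side is symmetric. Each exceptional factor of $W(z^2)$ has modulus at least $\rho^2$ on $\Gamma$. Thus \eqref{contour} gives
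\[
|d''(t)|\le C\Omega^2(\Omega/\rho)\,\rho^{-2\ell}\kappa^{-1}e^{\delta\rho-2kh},\qquad0\le t\le\delta .
\]
Integrate once and twice in time, multiply by \eqref{WA}, and apply Lemma~\ref{lem:gal}. The claim follows from $\rho=2h\,c(K,h)\ge\eta h/2$.
\end{proof}

\subsection{Cost as a function of the restart length}
\begin{theorem}\label{thm:cost}
There is an absolute constant $C$ with the following property. Assume {\rm(H)}, let $0<h\le1$, and put
\[
\beta=\|\bm g-A\bm u\|+\Omega\|\bm v\|,\qquad
L=\log\Bigl(2+qT\Omega+\frac{\Omega}{\theta\eta h}+\frac{\beta}{\tol}\Bigr).
\]
If
\begin{equation}\label{mcond}
m\ge C\,\frac{(\ell+1)L}{\theta h},
\end{equation}
then the number of matvecs used by Algorithm~1 is at most
\begin{equation}\label{cost}
\Bigl(1+\frac1q\Bigr)(1+\theta)^4\,c(K,h)\,T+\frac{8m}{\theta}.
\end{equation}
\end{theorem}
\begin{proof}
We may take $C\ge3$. Then $m\ge2(\ell+1)/\theta$, so $m-\ell\ge m/(1+\theta)$ and $m+1\le(1+\theta)m$. Put
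\[
\delta_*=\frac{m}{(1+\theta)^2c(K,h)}.
\]
We first show that no residual test fails when $\delta\le\delta_*$.

The exact solution satisfies $\|\bm g-A\bm y(t)\|\le\beta$ and $\Omega\|\bm y'(t)\|\le(1+T\Omega)\beta$. By Proposition~\ref{pro:err}, the computed quantities $\|\bm w_k\|$ and $\Omega\|\bm v_k\|$ exceed these bounds by at most $\sqrt2(q+1)T\Omega\,\tol$. Both are therefore at most $5e^{2L}\tol$.

For $\delta\le\delta_*$ we have $m-\ell-\delta c(K,h)\ge\theta m/4$. So the exponential in Proposition~\ref{pro:res} is at most $e^{-a}$, where $a=\theta hm/2$. Also $\delta\Omega\le T\Omega\le e^L$, and $m\le4ae^L$ because $\eta\le2\Omega$. Both residuals are thus bounded by
\[
a^2e^{-a}\,e^{C_1(\ell+1)L}\,\tol
\]
with an absolute constant $C_1$. Condition \eqref{mcond} says that $a\ge C(\ell+1)L/2$. The bound is at most $\tol$ if $C$ is large enough.

It follows that every step except the last has size at least $\delta_0=\delta_*/(1+\theta)$. Two different sizes among these steps have ratio at least $1+\theta$, since a step which is shortened in line~2 and not reduced afterwards is the last one.

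We now count runs. The last step takes at most two. A step of size $\delta\ge2\delta_0$ takes at most $2\le\delta/\delta_0$. Among the remaining steps there are at most $1/\theta+1$ different sizes, all in $[\delta_0,2\delta_0)$. If such a size $\delta$ is used $j$ times, these steps are consecutive and take
\[
j+\lceil j/q\rceil\le(1+1/q)\,j\delta/\delta_0+1
\]
runs. The total is at most $(1+1/q)T/\delta_0+1/\theta+3$. Each run, including the formation of its starting vector, costs at most $m+1\le(1+\theta)m$ matvecs. This gives \eqref{cost}.
\end{proof}

\begin{remark}
The theorem shows what a longer restart buys. With restart length $m$, the cost per unit time is bounded in terms of the level curve $G_K=h$, where $h$ is of order $(\ell+1)L/(\theta m)$. As $m$ grows, this curve closes in on $K$ and resolves more of its gaps. The norm of $A$ and the width of the narrowest band enter \eqref{mcond} only through the logarithm $L$.
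\end{remark}

\section{Optimality}\label{sec:opt}
A \emph{matvec algorithm} receives $\bm u,\bm v,\bm g$ and accesses $A$ only through products $\bm b\mapsto A\bm b$. It may choose the vectors $\bm b$ adaptively and at random. It may perform any other measurable computation, and it may depend on $K$, $T$, $\varepsilon$ and $n$.

Let $N(K,T,\varepsilon)$ be the least $k$ for which, in every dimension $n$, some such algorithm with at most $k$ products has the following property. For every symmetric positive semidefinite $A$ with frequencies in $K$, and all $\bm u,\bm v,\bm g$ of norm at most one, its output is within $\varepsilon$ of $\bm y(T)$ with probability at least $1/2$.

\subsection{Reduction to polynomial approximation}
\begin{lemma}\label{lem:red}
Let $f$ be real and continuous on a compact set $E\subset\R$. Suppose that
\[
\min_{\deg P\le k}\max_E|f-P|>\varepsilon>0 .
\]
{\rm(a)} There are a diagonal matrix $A$ with spectrum in $E$ and a unit vector $\bm u$ such that $\|f(A)\bm u-P(A)\bm u\|>\varepsilon$ for all $P$ of degree at most $k$.

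{\rm(b)} For all large $n$, every algorithm with at most $k$ products fails, with probability greater than $1/2$, to approximate $f(A)\bm u$ within $\varepsilon$ for some symmetric $A\in\R^{n\times n}$ with spectrum in $E$ and some unit vector $\bm u$.
\end{lemma}

The proof, in the appendix, uses the rotational invariance argument of \cite{Chewi,DEM}.

The next lemma bounds the degree from below. It follows Bernstein's idea of passing from polynomials to entire functions by rescaling. The sets need not contain any interval.

\begin{lemma}\label{lem:blow}
Let $0<\varepsilon<1$. Let $K_j\subset\R$ be compact sets, let $T_j>0$, and let $p_j$ be real polynomials of degree at most $d_j$ with $|\cos(T_j\omega)-p_j(\omega)|\le\varepsilon$ on $K_j$. Suppose that $\gamma_j=\gamma_{K_j}(x_j)$ is finite at some points $x_j$, and that for every $M>0$
\begin{equation}\label{nolocal}
\int_{|u-x_j|<M/T_j}\frac{G_{K_j}(u)}{(u-x_j)^2}\,du=o(\gamma_j),\qquad j\to\infty .
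\end{equation}
Then $\liminf_j d_j\gamma_j/T_j\ge1$.
\end{lemma}
\begin{proof}
Put $G_j(z)=(T_j/\gamma_j)\,G_{K_j}(x_j+z/T_j)$ and $\widetilde K_j=T_j(K_j-x_j)$. By the definition of $\gamma_j$, the measure $d\nu_j(u)=G_j(u)\,du/(\pi u^2)$ has mass one. By \eqref{nolocal}, its mass on each bounded set tends to zero. Formula \eqref{poisson} therefore gives
\[
G_j(z)=\Imag z\int\frac{u^2}{|u-z|^2}\,d\nu_j(u)\longrightarrow\Imag z
\]
locally uniformly in the upper half-plane. The function $G_j(x+i\rho)$ is nonnegative, even in $\rho$, and increasing in $|\rho|$. Hence $G_j\to|\Imag z|$ locally uniformly in all of $\C$.

It follows that $\dist(x,\widetilde K_j)\to0$ for every real $x$. Otherwise a subsequence of the $G_j$ would be harmonic in a fixed disc about $x$, and so would their limit $|\Imag z|$.

Suppose that $d_j\gamma_j/T_j\to a<1$ along a subsequence. The Bernstein--Walsh inequality gives
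\[
|p_j(x_j+z/T_j)|\le2\exp\bigl((d_j\gamma_j/T_j)\,G_j(z)\bigr).
\]
Along a further subsequence these polynomials converge locally uniformly to an entire function $\Phi$, and $T_jx_j\to\phi$ modulo $2\pi$. Then
\[
|\Phi(z)|\le2e^{a|\Imag z|}\quad(z\in\C),\qquad |\Phi(x)-\cos(x+\phi)|\le\varepsilon\quad(x\in\R).
\]
The function $\Phi$ is real on $\R$ and $\varepsilon<1$. So $\Phi(-\phi)\ne0$, and $\Phi$ has a zero between any two consecutive extrema of the cosine. The disc of radius $r$ about $-\phi$ thus contains at least $2r/\pi-2$ zeros. Jensen's formula gives
\[
\frac{2r}{\pi}-O(\log r)\le\frac1{2\pi}\int_0^{2\pi}\log|\Phi(-\phi+re^{is})|\,ds\le\frac{2ar}{\pi}+\log2 .
\]
This is impossible for large $r$.
\end{proof}

\subsection{The optimal cost}
\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1$.

{\rm(a)} For every nonempty compact set $K=-K\subset\R$,
\[
\lim_{T\to\infty}\frac{N(K,T,\varepsilon)}{T}=c(K).
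\]

{\rm(b)} Let $m=m(T)$ satisfy $m/\log T\to\infty$ and $m/T\to0$. For large $T$ choose
\[
\theta=\max\Bigl\{\sqrt{(\log T)/m},\sqrt{m/T}\Bigr\},\qquad q=\lceil1/\theta\rceil,\qquad
\tol=\frac{2\varepsilon}{(q+1)T^2}.
\]
Then, for every $K$ as in {\rm(a)}, Algorithm~1 computes $\bm y(T)$ and $\bm y'(T)$ within $\varepsilon$ using at most $(c(K)+o(1))T$ matvecs. This holds uniformly over all symmetric positive semidefinite $A$ with frequencies in $K$ and all $\bm u,\bm v,\bm g$ of norm at most one.

{\rm(c)} Uniformly over all $\eta$-thick sets $K=-K\subset[-1,1]$,
\[
\frac{N(K,T,\varepsilon)}{c(K)\,T}\to1\qquad\text{as}\quad\frac{\eta T}{\log(2+T)}\to\infty .
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The accuracy in (b) follows from \eqref{global} once $T\ge3$. For the cost, fix $\eta>0$ and $h\in(0,1]$. Apply Theorem~\ref{thm:cost} to the $\eta$-thick set $K'=K+[-\eta,\eta]$, with $\ell=0$ and $\Omega=\max K'$. Here $L=O(\log T)$ and $\theta m/\log T\to\infty$, so \eqref{mcond} holds for large $T$. Also $\theta\to0$ and $m/\theta\le\sqrt{mT}=o(T)$. The cost divided by $T$ thus has upper limit at most $c(K',h)$. Let $h\to0$ and then $\eta\to0$. Lemma~\ref{lem:c} gives (b), and with it the upper bound in (a).

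For (c), fix $\theta\in(0,1]$ and define $q$ and $\tol$ from it as in (b). Take $\Omega=1$, $h=\theta\eta/(192\,c(K))$, and the least $m$ which satisfies \eqref{mcond} with $\beta$ replaced by its upper bound $3$. Since $1/\eta\le T$ eventually, we have $L=O(\log T)$ and $m/\theta=O(c(K)L/\eta)=o(c(K)T)$. By Theorem~\ref{thm:cost} and Lemma~\ref{lem:c}(b), the cost is at most $((1+\theta)^6+o(1))c(K)T$. As $\theta$ is arbitrary, the upper bound follows.

\emph{Lower bounds.} Take $\bm v=\bm g=0$, so that $\bm y(T)=\cos(T\sqrt A)\bm u$. Let $k=N(K,T,\varepsilon)$. Apply Lemma~\ref{lem:red}(b) with $E=\{\omega^2:\omega\in K\}$. It shows that some $p(\omega)=P(\omega^2)$ of degree at most $2k$ approximates $\cos(T\omega)$ within $\varepsilon$ on $K$.

In (a) we may assume $c(K)>0$. Let $x$ minimize $\gamma_K$. The integral which defines $\gamma_K(x)$ converges, so \eqref{nolocal} holds with $K_j=K$, $x_j=x$ and any $T_j\to\infty$. Lemma~\ref{lem:blow} gives $\liminf 2k\gamma_K(x)/T\ge1$. This is the bound $\liminf k/T\ge c(K)$.

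In (c), consider any sequence of admissible $K,\eta,T$ with $\eta T\to\infty$, and put $\xi=\sqrt{\eta/T}$. Then $\xi/\eta\to0$ and $\xi T\to\infty$. Let $x^*$ minimize $\gamma_K$, and let $[a,b]$ be its component in $K$. Let $x$ be the point of $[a+\xi,b-\xi]$ nearest to $x^*$. For $u\notin[a,b]$ we have
\[
|u-x|\ge\Bigl(1-\frac{\xi}{\eta-\xi}\Bigr)|u-x^*|,
\]
so $\gamma_K(x)\le(1+o(1))\gamma_K(x^*)$. The integral in \eqref{nolocal} at $x$ is eventually zero, because $\xi T\to\infty$. Lemma~\ref{lem:blow} again gives $k\ge(1-o(1))c(K)T$.
\end{proof}

\begin{remark}
Part (a) characterizes the spectra for which long-time integration costs $o(T)$ matvecs: the integral in \eqref{cK} must diverge at every point. This includes finite sets, as it should. The theorem is informative for families of matrices whose size is not bounded in terms of $T$. For a single matrix at a finite time, Theorem~\ref{thm:cost} is the relevant statement.
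\end{remark}

\subsection{How short the restart can be}
For Algorithm~1, the condition $m/\log T\to\infty$ in Theorem~\ref{thm:main}(b) has the right order. This is a consequence of the next result, which is proved in the appendix.

\begin{proposition}\label{pro:short}
Let $K=-K$ be compact with $c(K)>0$, and let $b>0$. There are $\vartheta>0$ and $m_0$ such that the following holds whenever $m\ge m_0$ and $\tol\le e^{-bm}$. For some $A$ with frequencies in $K$ and some data with $\bm u=\bm g=0$ and $\|\bm v\|=1$, Algorithm~1 takes at least $(1+\vartheta)c(K)T/m$ steps, whatever $T$, $q$ and $\theta$ are.
\end{proposition}

With the tolerance of Theorem~\ref{thm:main}(b), this applies when $m$ is proportional to $\log T$. If runs are counted at their full length $m$, the scheme then misses the optimal cost by a fixed factor.

\section{Examples}\label{sec:ex}
Suppose that $K\subset\R$ is the full preimage of $[-1,1]$ under a real polynomial $P$ of degree $d$. Then $G_K=d^{-1}G_{[-1,1]}\circ P$, and $\gamma_K=|P'|/(d\sqrt{1-P^2})$ in the interior of $K$, with removable singularities filled in. This covers the first three examples.

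\paragraph{An interval with outliers.}
For $K=[-a,a]$ we have $c(K)=a/2$ and $c(K,h)=a\sinh h/(2h)$. Let $A$ have $\ell$ distinct eigenvalues above $a^2$, as may happen when a mesh has a few very small cells. Take $h=\sqrt\theta$. If $m\ge C(\ell+1)\theta^{-3/2}L$, Theorem~\ref{thm:cost} bounds the cost by
\[
(1+1/q)(1+\theta)^5\,aT/2+8m/\theta .
\]
The outliers affect the restart length, but not the cost per unit time.

\paragraph{A gap at the origin.}
Let the spectrum lie in $[a^2,b^2]$ with $0<a<b$, as for a Klein--Gordon equation. Then $\gamma_K(\omega)^{-2}=a^2+b^2-\omega^2-a^2b^2/\omega^2$. This is largest at $\omega^2=ab$, so $c(K)=(b-a)/2$.

\paragraph{A slow band and a stiff band.}
Let the spectrum lie in $[0,a^2]\cup[b^2,\Omega^2]$, where $0<a<b$ and $\Omega^2=a^2+b^2$. Here $P(\omega)=1-2\omega^2(\Omega^2-\omega^2)/(ab)^2$, and
\[
\gamma_K(\omega)=\frac{|a^2-\omega^2|+|b^2-\omega^2|}{2\sqrt{(a^2-\omega^2)(b^2-\omega^2)}}\cdot\frac1{\sqrt{\Omega^2-\omega^2}} .
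\]
Both factors attain their minimum over $K$ at $\omega=0$. Hence $c(K)=ab/\Omega<a$, however large $\Omega$ is.

A short restart already gives this order of cost. If $G_K(z)\le1$, then $|z^2(\Omega^2-z^2)|\le(ab\cosh2)^2$. Both $|z^2|$ and $|\Omega^2-z^2|$ are at least $(\Imag z)^2$, and one of them is at least $\Omega^2/2$. This gives $c(K,1)\le3a$. With $\theta=h=1$ and $m=\lceil CL\rceil$, Algorithm~1 uses $O(aT+L)$ matvecs, where $L$ depends only logarithmically on $\Omega$. The leapfrog scheme needs $\Omega T/2$.

\paragraph{An expensive set of measure zero.}
For every $s>0$ there is a symmetric compact null set $K\subset[-1,1]$ with $c(K)\ge1/(2+2s)$. To construct it, start from $K_0=[-1,1]$, for which $\gamma_{K_0}(0)=1$. Suppose that $K_j$ is a symmetric finite union of intervals containing $[-2^{-j},2^{-j}]$, and put $r=2^{-j-1}$. Divide each component of $K_j\setminus(-r,r)$ into $2M$ equal closed pieces. Let $K_{j+1}$ consist of $[-r,r]$ and every second piece, chosen symmetrically.

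We claim that $\capa K_{j+1}\to\capa K_j$ as $M\to\infty$. The equilibrium density of $K_j$ belongs to $L^{3/2}$. Double it on the retained pieces and set it to zero on the discarded ones. The result converges weakly in $L^{3/2}$ to the original density. The logarithmic kernel defines a compact operator from $L^{3/2}[-1,1]$ to $C[-1,1]$, so the energies converge, as do the masses. This proves the claim.

The function $D=G_{K_{j+1}}-G_{K_j}\ge0$ is harmonic off $[-1,1]$, including at infinity, and $D(\infty)\to0$. Harnack's inequality gives $D(i)\to0$. Since $D$ vanishes on $[-r,r]$, \eqref{poisson} yields
\[
\gamma_{K_{j+1}}(0)-\gamma_{K_j}(0)\le(1+r^{-2})D(i).
\]
Choose $M$ so that this is at most $2^{-j-1}s$. The lengths satisfy $|K_{j+1}|=|K_j|/2+r$, so $K=\bigcap_jK_j$ is a null set. Lemma~\ref{lem:c}(a) gives the bound on $c(K)$. The minimum in \eqref{cK} therefore cannot be replaced by an essential infimum with respect to Lebesgue measure.

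\section{Conclusions}\label{sec:concl}
For symmetric positive semidefinite $A$, constant $\bm g$ and exact arithmetic, we have shown the following.
\begin{enumerate}
\item Every compact frequency set has a definite worst case matvec cost per unit time, given by \eqref{cK}.
\item A residual-controlled cosine scheme attains this cost without knowing the set. To leading order in the worst case, neither restarting nor the presence of two initial vectors costs anything.
\item The critical restart length for this scheme is logarithmic in $T$. For a given matrix, \eqref{mcond} and \eqref{cost} relate the restart length to the cost.
\item A two-step recurrence of unlimited length can lose all accuracy after $O(\tol^{-1/2})$ steps. With cycles of length $q$, the energy error is $O(qT\,\tol)$, and the leading term of the cost bound grows by the factor $1+1/q$.
\end{enumerate}
We have not optimized the constant in \eqref{mcond} or tested Algorithm~1 numerically. Rounding errors, nonsymmetric matrices and time-dependent sources are not covered by our analysis.

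\appendix
\section{Proofs of Proposition~\ref{pro:sharp}, Lemma~\ref{lem:red} and Proposition~\ref{pro:short}}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Write $A=I+\alpha J$ with $J=\operatorname{diag}(1,-1)$. Let $\bm w_0=(1,1)^T/\sqrt2$ and $\bm u=-A^{-1}\bm w_0$. Put $\chi(\bm w)=\bm w^TJ\bm w/\|\bm w\|^2$. For $m=1$ the Ritz value is $\lambda=1+\alpha\chi(\bm w)$, and
\[
\bm z_1(t;\bm w)=\frac{1-\cos(t\sqrt\lambda)}{\lambda}\,\bm w,\qquad
\|\bm r^{(\psi)}(t)\|\le\frac{2\alpha}{1-\alpha}\|\bm w\| .
\]
At $t=\pi$ the scalar factor in $\bm z_1$ is $2-2\alpha\chi(\bm w)+O(\alpha^2)$.

Let $\bm\xi_k=(-1)^k\bm w_k$, where $\bm w_k=-A\bm y_k$, and let $\bm F(\bm\xi)=4(J-\chi(\bm\xi)I)\bm\xi$, with $\bm F(0)=0$. Formulas \eqref{first} and \eqref{later} become
\[
\bm\xi_1=\bm\xi_0+\tfrac12\alpha\bm F(\bm\xi_0)+O(\alpha^2),\qquad
\bm\xi_{k+1}-2\bm\xi_k+\bm\xi_{k-1}=\alpha\bm F(\bm\xi_k)+O(\alpha^2\|\bm\xi_k\|).
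\]
This is the St\"ormer method with step $\sqrt\alpha$, with a force perturbed by $O(\alpha\|\bm\xi_k\|)$, for
\[
\bm\xi''=\bm F(\bm\xi),\qquad\bm\xi(0)=\bm w_0,\quad\bm\xi'(0)=0 .
\]
The map $\bm F$ is homogeneous of degree one and smooth away from zero, hence globally Lipschitz. So $\bm\xi_k-\bm\xi(k\sqrt\alpha)\to0$ as $\alpha\to0$, uniformly for $k\sqrt\alpha$ in a bounded interval.

Since $\bm\xi^T\bm F(\bm\xi)=0$, we have $(\|\bm\xi\|^2)''=2\|\bm\xi'\|^2$. This is not identically zero, because $\bm F(\bm w_0)\ne0$. As the initial slope of $\|\bm\xi\|^2$ is zero, $\|\bm\xi(\tau)\|\to\infty$ as $\tau\to\infty$. Fix $\tau$ with $\|\bm\xi(\tau)\|>M$. For small $\alpha$ we then have $\|\bm y_q\|\ge M$. The vectors $\bm w_0,\dots,\bm w_q$ are bounded independently of $\alpha$, so the residuals are at most $C\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $\varepsilon_1>\varepsilon$ be the error of the best approximation. By the alternation theorem, it is attained with alternating signs at $k+2$ points $\lambda_i\in E$. The divided difference on these points annihilates polynomials of degree at most $k$, and its coefficients alternate in sign. Normalize their absolute values to numbers $\nu_i>0$ with sum one. For every $P$ of degree at most $k$ we get $\sum_i\nu_i|f(\lambda_i)-P(\lambda_i)|\ge\varepsilon_1$, and hence
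\begin{equation}\label{L2}
\sum_i\nu_i\bigl(f(\lambda_i)-P(\lambda_i)\bigr)^2\ge\varepsilon_1^2 .
\end{equation}
Taking $A=\operatorname{diag}(\lambda_i)$ and $\bm u=(\sqrt{\nu_i})_i$ proves (a).

For (b), let $\Lambda$ be an $n\times n$ diagonal matrix whose entries are the $\lambda_i$, with multiplicities $\nu_in+O(1)$. Let $A=Q\Lambda Q^T$ with $Q$ a Haar distributed orthogonal matrix, and let $\Pi_i$ be the spectral projectors of $A$. Fix a unit vector $\bm u$ and the random seed of the algorithm. Denote its queries by $\bm b_1,\dots,\bm b_k$ and its output by $\bm b_{k+1}$.

Put $\bm s_0=\bm u$ and define recursively
\[
\mathcal S_j=\operatorname{span}\{\bm s_0,\dots,\bm s_j,A\bm b_1,\dots,A\bm b_j\},\qquad 0\le j\le k.
\]
Here $\bm s_j$, for $1\le j\le k+1$, is a unit vector orthogonal to $\mathcal S_{j-1}$ such that $\bm b_j\in\mathcal S_{j-1}+\R\bm s_j$. It can be chosen as a function of the first $j-1$ responses. By induction, every vector in $\mathcal S_j$ has the form $\sum_{l\le j}P_l(A)\bm s_l$ with $\deg P_l\le j$. In particular,
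\begin{equation}\label{output}
\bm b_{k+1}=\sum_{l=0}^{k+1}P_l(A)\bm s_l,\qquad\deg P_l\le k .
\end{equation}
The polynomials may depend on $A$.

Conjugating $A$ by an orthogonal matrix which fixes $\mathcal S_{j-1}$ pointwise does not change the first $j-1$ responses. The conditional law of $A$ given these responses is therefore invariant under all such conjugations. Consequently the numbers $\bm s_j^T\Pi_i\bm s_l$, $l\le j$, are distributed as if $\bm s_j$ were uniform on the unit sphere of $\mathcal S_{j-1}^\perp$ and conditionally independent of $A$. This also holds for $j=0$, with $\mathcal S_{-1}=\{0\}$.

These subspaces have codimension at most $2k+1$. Hence $\bm s_j^T\Pi_i\bm s_j$ has mean $\nu_i+O(1/n)$ and variance $O(1/n)$. For $l<j$, the number $\bm s_j^T\Pi_i\bm s_l$ has second moment $O(1/n)$. The constants do not depend on the algorithm. Thus the Gram matrix of the $(k+2)^2$ vectors $\nu_i^{-1/2}\Pi_i\bm s_l$ tends to the identity in probability.

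With probability tending to one, its smallest eigenvalue exceeds $(\varepsilon/\varepsilon_1)^2$. On this event, \eqref{output} and \eqref{L2} give
\[
\|\bm b_{k+1}-f(A)\bm u\|^2>\frac{\varepsilon^2}{\varepsilon_1^2}\sum_i\nu_i\bigl(P_0(\lambda_i)-f(\lambda_i)\bigr)^2\ge\varepsilon^2,
\]
whatever the polynomials are. Averaging over the seed shows that, for large $n$, some fixed $A$ makes the algorithm fail with probability greater than $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:short}]
Let $c=c(K)$ and $\Omega=\max K$. Put $t=(1+\vartheta)m/c$, with $\vartheta\in(0,1]$ to be chosen. Apply Lemma~\ref{lem:blow} at a minimizer of $\gamma_K$. For large $m$, no polynomial of degree at most $2m$ approximates $\cos(t\omega)$ within $1/2$ on $K$. Lemma~\ref{lem:red}(a) then gives a matrix $A$ with frequencies in $K$ and a unit vector $\bm v$ such that
\[
\|\cos(t\sqrt A)\bm v-\bm x_m'(t;\bm v)\|>1/2 .
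\]
Let $r(s)$ be the scalar factor of the residual $\bm r^{(\sigma)}(s)$ of this run. By \eqref{local},
\begin{equation}\label{rlow}
\max_{[0,t]}|r|\ge1/(2t).
\end{equation}
The function $r$ is entire, and $|r(s)|\le\Omega^2|s|e^{\Omega|s|}$.

Suppose that $|r|\le e^{-bm}$ on $[0,t_0]$, where $t_0=t/(1+\vartheta)^2$. Consider the disc $|s|<2t$ slit along $[0,t_0]$. At points of $(t_0,t]$, the harmonic measure of the circle is at most some $\zeta(\vartheta)<1$. This number is independent of $t$ and tends to zero with $\vartheta$. Since $t\le2m/c$, the two-constants theorem gives
\[
\log\max_{[0,t]}|r|\le-(1-\zeta(\vartheta))\,bm+\zeta(\vartheta)\,4\Omega m/c+O(\log m).
\]
Choose $\vartheta$ so that $\zeta(\vartheta)(b+4\Omega/c)<b/2$. For large $m$, this contradicts \eqref{rlow}.

Hence, for the data $\bm u=\bm g=0$ and this $\bm v$, the test in line~4 forces the first step to be shorter than $t_0=m/((1+\vartheta)c)$. The step size never increases, so at least $T/t_0$ steps are taken.
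\end{proof}

\end{document}
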